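# Definitional Modal Logic as a Provability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simmons and Toninho reach constructive provability logic by way of a preliminary system, **DML**, that reflects over the accessibility relation but not over provability. With the evident rules for $\bot$ and $\Box$, this system already validates the Löb rule on converse well-founded frames. We ask which provability logic it defines, working in a classical metatheory.

The propositions valid in **DML** on all transitive converse well-founded frames form a $\Pi^1_1$-hard set, so they have no effective axiomatization. The rules that hold, in the sense of global consequence, on all converse well-founded frames form a $\Pi^1_2$-complete set. On arbitrary transitive frames, **DML** is exactly **IK4** together with the atom-free theorems of classical **K4**, and it is undecidable. The lower bounds use only $\supset$, $\bot$, $\Diamond$ and $\Box$.

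---

Suppose that $x$ and $y$ mean $p$ and $q$ at a world with no successors, and that at every other world they are defined by

$$x\equiv(\Diamond x\supset\Diamond y),\qquad y\equiv(\Diamond y\supset\Diamond x).$$

This definition is stratified, since each world consults only its successors. Let us run it on the worlds $0,1,2,\dots$, where the successors of a number are the smaller numbers. At the first three worlds, $x$ means

$$p,\qquad p\supset q,\qquad (p\vee(p\supset q))\supset(q\vee(q\supset p)).$$

Classically, the third proposition is a tautology, and so is every later one. Intuitionistically, no two propositions in the sequence are equivalent. Each world has acquired a truth value that records its position.

This calculation can be carried out in **DML**, the definitional modal logic of Simmons and Toninho [2012, Section 1.2], whose proofs may analyze a given accessibility relation by cases. Those authors remark that **DML** seems stronger than the logic **IK** studied by Simpson [1994]. They then add reflection over provability and prove the Löb rule for the resulting logics.

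But the Löb rule does not need the second kind of reflection. What provability logic do we get from the first kind alone? We show that the counting in our example makes it very complicated:

| Frames | Question | Answer |
|---|---|---|
| all, or all converse well-founded | valid propositions | **IK** with the atom-free theorems of **K** |
| transitive | valid propositions | **IK4** with the atom-free theorems of **K4**; $\Sigma^0_1$-complete |
| finite, transitive, irreflexive | valid propositions | $\Pi^0_1$-complete |
| transitive, converse well-founded | valid propositions | $\Pi^1_1$-hard, and in $\Pi^1_2$ |
| converse well-founded | rules (global consequence) | $\Pi^1_2$-complete |

### Outline

Section 1 presents **DML** and its models, and Section 2 compares it with **IK**. Section 3 turns the opening example into a way of storing sets of numbers in truth values. We apply this to transitive frames in Section 4 and to rules in Section 5. Section 6 discusses related work and what remains open.

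## 1. Definitional modal logic

### 1.1 Natural deduction

Propositions are built from atoms with $\bot$, $\supset$, $\Diamond$ and $\Box$. We write $\neg A$ for $A\supset\bot$ and $\top$ for $\neg\bot$.

A *frame* is a set of worlds with an accessibility relation $\prec$. If $w\prec w'$, then $w'$ is a *successor* of $w$. The frame is *converse well-founded* if it has no infinite path $w_0\prec w_1\prec\cdots$. The *height* of a world is the supremum, possibly infinite, of the lengths of the finite paths that start there. The *chain* $\mathcal C_\alpha$ consists of the ordinals below $\alpha$, with $i\prec j$ when $i>j$.

Fix a frame. A context $\Gamma$ is a set, possibly infinite, of judgments $A[w]$. The system has the hypothesis rule, the usual rules for $\supset$ at each world, and the following rules:

$$\frac{w\prec w'\quad\Gamma\vdash A[w']}{\Gamma\vdash\Diamond A[w]}\,\Diamond I\qquad
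\frac{\Gamma\vdash\Diamond A[w]\quad\forall w'.\,w\prec w'\longrightarrow\Gamma,A[w']\vdash C[w'']}{\Gamma\vdash C[w'']}\,\Diamond E$$

$$\frac{\forall w'.\,w\prec w'\longrightarrow\Gamma\vdash A[w']}{\Gamma\vdash\Box A[w]}\,\Box I\qquad
\frac{\Gamma\vdash\Box A[w]\quad w\prec w'}{\Gamma\vdash A[w']}\,\Box E\qquad
\frac{\Gamma\vdash\bot[w]}{\Gamma\vdash C[w']}\,\bot E$$

Simmons and Toninho do not display the last three rules for **DML**. We take $\Box I$ from their later systems, and $\Box E$ and $\bot E$ from Simpson. Derivations are well-founded trees, possibly infinitely branching. Weakening holds by induction on derivations.

A proposition $A$ is *valid* on the frame if $\cdot\vdash A[w]$ for every $w$. A rule $A_1,\dots,A_n/B$ *holds* on the frame if every context that proves all the $A_i$ at every world also proves $B$ at every world.

The Löb rule $\Box A\supset A\,/\,A$ holds on every converse well-founded frame. Indeed, if $A$ has been proved at all successors of $w$, then $\Box I$ and ${\supset}E$ prove it at $w$. If the frame is also transitive, the same induction shows that $\Box(\Box A\supset A)\supset\Box A$ is valid.

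### 1.2 Models

A *model* on a frame consists of a Heyting algebra $\mathbb H$ and a value $[\![A]\!]_w\in\mathbb H$ for every proposition and world. We require that $\bot$ and $\supset$ are interpreted by $0$ and $\to$, and that

$$[\![\Diamond A]\!]_w=\bigvee_{w\prec w'}[\![A]\!]_{w'},\qquad[\![\Box A]\!]_w=\bigwedge_{w\prec w'}[\![A]\!]_{w'}.$$

Other infinite joins and meets need not exist. If they all do, the model is *complete*. A proposition *holds* at a world if its value there is $1$. An atom-free proposition has value $1$ or $0$ according to its classical truth in the frame.

**Lemma 1 (Adequacy).**

- (a) If $\Gamma\vdash A[w]$, then in every model each lower bound of the values of $\Gamma$ lies below $[\![A]\!]_w$.
- (b) For every frame and context $\Gamma$ there is a complete model in which $A$ holds at $w$ if and only if $\Gamma\vdash A[w]$.

*Proof.* Part (a) is an induction on the derivation. For $\Diamond E$ with lower bound $g$, the induction hypothesis gives $[\![A]\!]_{w'}\le g\to[\![C]\!]_{w''}$ for every successor $w'$. The same bound then holds for their join, which lies above $g$. The other cases are immediate.

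For (b), order the contexts containing $\Gamma$ by inclusion. Given a context $\Sigma$ and a judgment $J$, the set $|\Sigma;J|=\{\Delta\supseteq\Gamma:\Delta\cup\Sigma\vdash J\}$ is upward closed. Let $\mathbb H$ consist of all intersections of such sets. In the algebra of upward closed sets,

$$V\to|\Sigma;J|=\bigcap_{\Sigma'\in V}|\Sigma\cup\Sigma';J|.$$

So $\mathbb H$ is closed under implication as well as intersection, and it is a complete Heyting algebra.

Put $[\![A]\!]_w=|\emptyset;A[w]|$. The clauses for $\bot$, $\supset$ and $\Box$ follow from their rules. By $\Diamond I$, the set $[\![\Diamond A]\!]_w$ contains $[\![A]\!]_{w'}$ for every successor $w'$. If $|\Sigma;J|$ also contains all of these, then $\Gamma,\Sigma,A[w']\vdash J$ for each $w'$, and $\Diamond E$ gives $[\![\Diamond A]\!]_w\subseteq|\Sigma;J|$. This proves the clause for $\Diamond$. Finally, a member of $\mathbb H$ equals $1$ exactly when it contains $\Gamma$. ∎

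We will use two consequences constantly. The proposition $A_1\supset\cdots\supset A_n\supset B$ is invalid on a frame exactly when some complete model has a world where the $A_i$ hold and $B$ does not. A rule fails exactly when some complete model has its premises holding everywhere and its conclusion failing somewhere.

For readability we use conjunction, interpreted by meet, and the biconditional $\equiv$. Both can be eliminated from our reductions. Working from the inside out, replace $B\wedge C$ by a fresh atom $u$, and assume $u\supset B$, $u\supset C$ and $B\supset C\supset u$. In a rule, these assumptions become premises. In a proposition about transitive frames, each assumption $D$ contributes the antecedents $D$ and $\Box D$.

### 1.3 A note on the metatheory

We reason in ZFC, and the proofs have not been mechanized. Hardness always refers to computable many-one reductions.

Our upper bounds come from Section 2 and from two observations. First, on a given finite frame the modalities unfold into finite conjunctions and disjunctions. Validity there reduces to intuitionistic propositional logic and is decidable.

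Second, a model is a two-sorted structure in a countable language, and its defining conditions are first-order. By the Löwenheim–Skolem theorem, every countermodel has a countable submodel that is still a countermodel, and we may keep any chosen countable set of worlds. Converse well-foundedness of a countable frame is a $\Pi^1_1$ condition. Hence validity on $\mathcal C_{\omega+1}$ is $\Pi^1_1$, and the problems in the last two rows of the table are $\Pi^1_2$.

## 2. What reflection adds to IK

In this section, auxiliary propositions may contain $\wedge$ and $\vee$. Let $A(x)$ be the standard first-order translation of $A$, using a binary relation symbol $R$. Simpson [1994, Chapters 5 and 6] shows that **IK** proves $A$ exactly when intuitionistic predicate logic proves $\forall x.A(x)$. Likewise, **IK4** proves $A$ exactly when $\forall x.A(x)$ follows intuitionistically from the transitivity of $R$.

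**Theorem 2 (Axiomatization).**

- $A$ is valid on all frames if and only if **IK** proves $L\supset A$ for some atom-free theorem $L$ of classical **K**. The same propositions are valid on all converse well-founded frames.
- $A$ is valid on all transitive frames if and only if **IK4** proves $L\supset A$ for some atom-free theorem $L$ of classical **K4**.

*Proof.* We treat both cases together, adding transitivity to predicate logic in the second. A complete model is a Heyting-valued first-order structure in which each such $L$ holds. With Lemma 1, this gives the direction from right to left.

Suppose there is no such $L$. A *type* is a maximal set of atom-free propositions consistent in the classical logic. Write $\tau\lhd\tau'$ if $\Box L\in\tau$ always implies $L\in\tau'$. The atom-free $L$ for which $L\supset A$ is intuitionistically provable include $\bot$, are closed under disjunction, and include no classical theorem. Some type $\tau_0$ therefore contains none of them.

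Build a tree whose root has type $\tau_0$. Give each node of type $\tau$ infinitely many children of type $\tau'$ whenever $\tau\lhd\tau'$. Our frame is the relation from parent to child, or its transitive closure in the second case.

Regard the nodes as constants. Let $\Theta$ contain $R(w,u)$ for each child $u$ of $w$, and $L(w)$ for each $L$ in the type of $w$. We need the following fact.

> $(*)$ Suppose $\Theta$ proves a sentence that mentions no proper descendant of $u$. Then it has a proof whose only assumptions mentioning $u$ or its descendants are the edge into $u$, if there is one, and a single $L(u)$ with $L$ in the type of $u$.

The original proof involves only a finite subtree below $u$. Take a leaf $v\ne u$ of this subtree, with parent $v'$, and conjoin the type assumptions about $v$ into one assumption $L(v)$. Existential elimination replaces $R(v',v)$ and $L(v)$ by $(\Diamond L)(v')$, which belongs to $\Theta$. Repeating this step proves $(*)$.

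Let $\mathbb H$ be the Lindenbaum algebra of sentences over $\Theta$, and let $[\![B]\!]_w$ be the class of $B(w)$. The sentence $(\Box B)(w)$ implies $B(u)$ for every successor $u$. To see that it is the greatest lower bound, suppose that $\Theta$ proves $\varphi\to B(u)$ for every child $u$ of $w$.

Let $\tau$ be the type of $w$. For each $\tau'$ with $\tau\lhd\tau'$, choose a child $u$ of type $\tau'$ such that $\varphi$ mentions neither $u$ nor its descendants. By $(*)$ and generalization on $u$, there is $L_{\tau'}\in\tau'$ such that $\Theta$ proves

$$\varphi\to\forall y.\,R(w,y)\to L_{\tau'}(y)\to B(y).$$

The set $\{L:\Box L\in\tau\}\cup\{\neg L_{\tau'}:\tau\lhd\tau'\}$ extends to no type, so it is inconsistent. Thus $\Box(L_1\vee\dots\vee L_n)\in\tau$ for finitely many of the $L_{\tau'}$. It follows that $\Theta$ proves $\varphi\to(\Box B)(w)$. The same argument, applied to $B(u)\to\varphi$, shows that $(\Diamond B)(w)$ is the required join. We therefore have a model.

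If $A$ held at the root, then $(*)$ would give a proof of $L\supset A$ with $L\in\tau_0$. This is impossible, so $A$ is invalid.

Finally, in the first case, take a complete countermodel at the root of this tree and cut the tree off at the modal depth of $A$. The value of $A$ at the root is unchanged, and the remaining frame is converse well-founded. ∎

## 3. Counting with truth values

### 3.1 The ladder

Given elements $p,q,\ell,c$ of a Heyting algebra, put $\xi_0=p$ and $\eta_0=q$, and define

$$X_m=\bigvee_{i<m}\xi_i,\qquad Y_m=\bigvee_{i<m}\eta_i\qquad(m\ge0),$$

$$\xi_m=X_m\to Y_m,\qquad\eta_m=Y_m\to X_m\qquad(m\ge1).$$

For any element $P$ and any $m\ge0$, define

$$\nu_m=\eta_m\wedge(\xi_m\to\ell),\qquad P\langle m\rangle=((P\wedge\nu_m)\to\ell)\to c.$$

The element $\nu_m$ serves as a name for $m$. The element $P\langle m\rangle$ says that $m$ belongs to $P$, with $c$ in the role of falsehood.

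We always have $Y_m\le\xi_m$ and $X_m\le\eta_m$. In particular, $\eta_m\le Y_{m'}\le\xi_{m'}$ when $m<m'$. The definition of $\nu_m$ now gives

$$\nu_m\wedge\xi_m\le\ell,\qquad\nu_m\wedge\nu_{m'}\le\ell\quad(m\ne m').\tag{1}$$

We want a world to name several numbers at once, so we run the ladder at several speeds. Fix finitely many atoms called *parameters*, including $p,q,\ell,c$. Fix finitely many positive integers $k$, including $1$, and further atoms $x_k,y_k$ for each. Write

$${\sim}A=A\supset c,\qquad\nu(A,B)=B\wedge(A\supset\ell),\qquad\nu=\nu(x_1,y_1).$$

Let $\mathsf{Lad}$ be the conjunction of the following propositions, for all these $k$ and all parameters $r$:

- **(L1)** $r\supset\Box r$ and $\Diamond r\supset r$.
- **(L2)** $\neg\Diamond^k\top\supset\big((x_k\equiv p)\wedge(y_k\equiv q)\big)$.
- **(L3)** $\Diamond^k\top\supset\big((x_k\equiv(\Diamond^kx_k\supset\Diamond^ky_k))\wedge(y_k\equiv(\Diamond^ky_k\supset\Diamond^kx_k))\big)$.
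- **(L4)** $\Diamond\Diamond x_k\supset\Diamond x_k$ and $\Diamond\Diamond y_k\supset\Diamond y_k$.
- **(L5)** ${\sim}(\nu\supset\ell)$.

By (L1), a parameter has the same value at a world and at its successors. We use the same letter for the parameter and its value. In each application, $\mathsf{Lad}$ is taken to cover all the parameters and integers $k$ that occur.

**Lemma 3 (Ladder).** In a complete model, suppose that $\mathsf{Lad}$ holds at $w$ and at every world reachable from $w$, and that $c\ne1$.

- (a) At any of these worlds of finite height $n$, the value of $x_k$ is $\xi_{\lfloor n/k\rfloor}$. For $j\ge0$, the value of $\Diamond^{j+k}x_k$ is $X_{\lfloor(n-j)/k\rfloor}$ if $n\ge j+k$, and $0$ otherwise. The same holds with $y,\eta,Y$.
- (b) If height $n$ occurs, then $\nu_n\to\ell\le c$. Hence $\nu_n\not\le\ell$ and $\xi_n\ne1$.
- (c) If the frame is converse well-founded, then $w$ has finite height.

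*Proof.* For (a), let $s_n=\bigvee_{0\le i<n}\xi_{\lfloor i/k\rfloor}$, so that $s_n=0$ for $n\le0$. We prove the claim by induction on $n$, together with the claim that $\Diamond x_k$ has value $s_n$.

All successors have height below $n$, so $\Diamond x_k$ has value at most $s_n$. If $n>0$, some successor has height $n-1$. There $x_k$ and $\Diamond x_k$ have join $s_n$, so (L4) gives the reverse inequality.

For $j\ge1$, the greatest height reachable in exactly $j-1$ steps is $n-j+1$, if any world is so reachable. Thus $\Diamond^jx_k$ has value $s_{n-j+1}$. When $n\ge j+k$ we have $s_{n-j-k+1}=X_{\lfloor(n-j)/k\rfloor}$. The argument for $y_k$ is symmetric, and (L2) and (L3) then give the values of $x_k$ and $y_k$.

Part (b) follows from (L5) and (1).

If (c) failed, then $w$ or some world reachable from it would have infinite height while all its successors had finite height. By (a) and (L4), $\Diamond x_1$ and $\Diamond y_1$ would have values $\bigvee_nX_n$ and $\bigvee_nY_n$ there. These are equal, since $Y_n\le X_{n+1}$ and $X_n\le Y_{n+1}$. Then (L3) makes $x_1$ hold, so $\nu\supset\ell$ holds, and (L5) gives $c=1$. ∎

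### 3.2 Tests

A *test* $\beta(n)$ is a Boolean combination of statements

$$n\ge i\qquad\text{and}\qquad\lfloor(n-j)/k\rfloor\in P.$$

Here $i,j\ge0$ and $k\ge1$ are constants, and the letters $P$ stand for sets of *positive* integers. The second statement is therefore false when $n<j+k$.

We translate a test into a proposition $\beta^\circ$, treating its set letters as parameters. Write the test using implication and falsehood, and translate these by $\supset$ and $c$. Translate $n\ge i$ by ${\sim}{\sim}\Diamond^i\top$. Translate $\lfloor(n-j)/k\rfloor\in P$ by

$${\sim}\big((P\wedge\nu(X\supset Y,\,Y\supset X))\supset\ell\big),\quad\text{where }X=\Diamond^{j+k}x_k\text{ and }Y=\Diamond^{j+k}y_k.$$

**Lemma 4 (Reading).** Under the assumptions of Lemma 3, let $U$ be maximal among the filters of $\mathbb H$ that omit $c$. Interpret each set letter $P$ by $\{m\ge1:P\langle m\rangle\in U\}$. At a world of finite height $n$, the value of $\beta^\circ$ belongs to $U$ if and only if $\beta(n)$ is true.

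*Proof.* The translation of $n\ge i$ has value $1$ when the statement is true, and $c$ when it is false. By Lemma 3, the translation of a membership statement has value $P\langle\lfloor(n-j)/k\rfloor\rangle$ if $n\ge j+k$, and $c$ otherwise. This settles the basic statements.

Every translated test has value at least $c$. By maximality, $g\notin U$ implies $g\to c\in U$. So, for $g'\ge c$, we have $g\to g'\in U$ exactly when $g\notin U$ or $g'\in U$. Induction on the test finishes the proof. ∎

### 3.3 A standard model

Lemma 4 extracts sets from an arbitrary model. We also need one model in which arbitrary sets can be stored.

Define a partial order, with $r\le r'$ pronounced "$r$ sees $r'$", on points $a_i,b_i,e_i,f_i,o_i$ for $i\ge0$. Each point sees itself. In addition:

- $a_i$ sees $b_j$ for $j<i$, and $a_j$ for $j<i-1$.
- $b_i$ sees $a_j$ for $j<i$, and $b_j$ for $j<i-1$.
- $e_m$ and $f_m$ see everything that $t_m$ sees, where $t_0=b_2$ and $t_m=a_{m+1}$ for $m\ge1$.
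- $o_j$ sees every $a_i$, $b_i$ and $e_i$, and it sees $f_i$ and $o_i$ for $i\ge j$.

Let $\mathbb H_0$ be the complete Heyting algebra of upward closed sets. Let $p$ consist of the points that fail to see at least one of $a_0,a_1$, and define $q$ in the same way from $b_0,b_1$. Let $\ell$ consist of all the $a_i$ and $b_i$. Let $c$ consist of all points other than the $o_j$.

**Lemma 5 (Writing).** In $\mathbb H_0$:

- (a) $\nu_m\setminus\ell=\{e_m,f_m\}$.
- (b) $P\langle m\rangle=1$ if $e_m\in P$, and $P\langle m\rangle=c$ otherwise.
- (c) On $\mathcal C_\alpha$ with $\alpha\le\omega$, give $x_k,y_k$ the values $\xi_{\lfloor n/k\rfloor},\eta_{\lfloor n/k\rfloor}$ at $n$, and give the remaining parameters any constant values. Then $\mathsf{Lad}$ holds everywhere. Moreover, $\beta^\circ$ holds at $n$ exactly when $\beta(n)$ is true of the sets $\{m\ge1:e_m\in P\}$.

*Proof.* We claim that, for $m\ge1$, the set $X_m$ consists of the points that fail to see at least one of $a_0,\dots,a_m$, and symmetrically for $Y_m$. For $m=1$ this is the definition.

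Assume the claim for $m$. A point of $\ell$ in $X_m\setminus Y_m$ sees both $b_m$ and $b_{m-1}$. It is therefore $a_{m+1}$ or has index at least $m+2$. Points of the latter kind see all of $a_0,\dots,a_m$, whereas $a_{m+1}$ does lie in $X_m\setminus Y_m$. Each $e_i$ and $f_i$ lies in this difference exactly when $t_i$ does, and no $o_j$ lies in it.

Thus $\xi_m$ consists of the points that do not see $a_{m+1}$. Symmetrically, $\eta_m$ consists of those that do not see $b_{m+1}$. The claim for $m+1$ follows.

Consequently $e_m,f_m\in\eta_m\setminus\xi_m$ for $m\ge1$. This also holds for $m=0$, because $b_2$ sees $a_0$ and $a_1$ but not $b_1$. Apart from themselves, $e_m$ and $f_m$ see only points of $\ell$, so they belong to $\nu_m$. By (1), they belong to no other $\nu_{m'}$. No $o_j$ belongs to $\eta_m$. This proves (a).

If $e_m\in P$, then no $o_j$ belongs to $(P\wedge\nu_m)\to\ell$. If $e_m\notin P$, then every $o_j$ with $j>m$ belongs to it, and each $o_i$ sees such a point. This proves (b).

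For (c), conditions (L1) and (L2) are immediate, and (L4) follows from transitivity. At the world $n$, the value of $\Diamond^{j+k}x_k$ is $\bigvee_{0\le i\le n-j-k}\xi_{\lfloor i/k\rfloor}$, which is the value stated in Lemma 3(a). This gives (L3). Condition (L5) is (b) with $P=1$. Finally, (b) shows that translated tests are evaluated correctly in the two-element algebra $\{c,1\}$. ∎

To *store* a set $S$ of positive integers in a parameter, we give that parameter the value $\ell\cup\{e_m:m\in S\}$.

### 3.4 Machines

We use counter machines, which simulate Turing machines, and we code their counters as exponents of the first few primes [Minsky 1967]. Let $\kappa$ be the product of these primes.

A configuration is a pair $(s,m)$ of a state and a positive integer. The initial configuration is $(s_0,1)$. An instruction changes the state from $s$ to $s'$ and does one of the following, where $\pi$ is a prime dividing $\kappa$:

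- multiplies $m$ by $\pi$;
- divides $m$ by $\pi$, if possible;
- checks that $\pi$ does not divide $m$;
- checks that the exponent of $2$ in $m$ belongs, or does not belong, to an oracle $\mathcal O\subseteq\mathbb N$.

For a machine $M$, we define a test $\mathsf{run}_M(n)$ as a conjunction. For $a=\kappa$ and for each $a=\pi$, it contains

$$n\in\mathit{Mult}_a\leftrightarrow(n=a\vee n-a\in\mathit{Mult}_a),$$

which defines the positive multiples of $a$.

The remaining conjuncts are guarded by $n\in\mathit{Mult}_\kappa$. In them, $m$ abbreviates $\lfloor n/\kappa\rfloor$ and $\pi m$ abbreviates $\lfloor n/(\kappa/\pi)\rfloor$. For odd $\pi$ we require $m\in O\leftrightarrow\pi m\in O$. For each instruction we require the appropriate one of

$$m\in Z_s\to\pi m\in Z_{s'},\qquad\pi m\in Z_s\to m\in Z_{s'},\qquad(m\in Z_s\wedge\theta)\to m\in Z_{s'},$$

where $\theta$ is $m\notin\mathit{Mult}_\pi$, $m\in O$ or $m\notin O$.

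Two properties follow directly.

- **(M1)** Suppose $\mathsf{run}_M(n)$ is true for all $n$, and take $\mathcal O=\{a:2^a\in O\}$. If $m\in Z_s$, all prime factors of $m$ divide $\kappa$, and $(s,m)$ steps to $(s',m')$, then $m'\in Z_{s'}$. For a machine without oracle instructions, it suffices that the test be true for $n\le\kappa m$.
- **(M2)** Given an oracle, let $O$ consist of the numbers whose exponent of $2$ belongs to it. Any set of configurations closed under steps gives sets $Z_s$ for which $\mathsf{run}_M(n)$ is true for all $n$.

## 4. Transitive accessibility relations

Both this section and the next use the atom-free proposition

$$N=\Diamond\top\supset\Diamond\Box\bot.$$

It is true at the worlds that have height $0$ or have a successor of height $0$.

### 4.1 Undecidability

**Theorem 6 (Transitive frames).**

- Let a set of propositions contain all those valid on every transitive frame, and contain only propositions valid on every finite chain. Then the set is undecidable.
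- Validity on all transitive frames is $\Sigma^0_1$-complete.
- Validity on all finite transitive irreflexive frames is $\Pi^0_1$-complete.

*Proof.* Let $M$ be a deterministic machine without an oracle that can halt only by accepting or rejecting. By adding a step counter, we may assume that its counters are unbounded if it does not halt.

Let $\beta_0(n)$ be

$$\mathsf{run}_M(n)\wedge(n=1\to n\in Z_{s_0})\wedge n\notin Z_{\mathrm{accept}}.$$

Let $\beta(n)$ add the conjuncts $n-1\in T\to n\in T$ and, for every state $s$, $n\in T\to n\notin Z_s$. Let $\gamma(n)$ be $\lfloor n/\kappa\rfloor\in T$. Writing $z$ for $\Diamond y_1$, put

$$\mathsf{Min}=\Diamond z\supset\Box(z\supset(\Diamond z\supset\ell)\supset\ell)\supset\ell,$$

$$D=\mathsf{Lad}\wedge\beta^\circ\wedge N\wedge\mathsf{Min},\qquad A_M=D\supset\Box D\supset\gamma^\circ\supset c.$$

*If $M$ rejects, then $A_M$ is invalid on a finite chain.* Let the $Z_s$ record the run. Choose $m_0$ above every number in the run, and put $T=\{n:n\ge m_0\}$. Store these sets, and the sets $\mathit{Mult}_a$ and $O=\emptyset$, in the standard model on $\mathcal C_{\kappa m_0+1}$. Then $\mathsf{Lad}$, $\beta^\circ$ and $N$ hold everywhere, and $\gamma^\circ$ holds at $\kappa m_0$.

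To check $\mathsf{Min}$ at $n$, let $g$ be the value of its boxed antecedent. Induction on $i<n$ gives $g\wedge[\![z]\!]_i\le\ell$, and hence $g\wedge[\![\Diamond z]\!]_n\le\ell$. Since $c\ne1$, we have a countermodel.

For the converse directions, take a complete model on a transitive frame in which $D$, $\Box D$ and $\gamma^\circ$ hold at $w$, and $c\ne1$. Read off sets by Lemma 4.

*If $w$ has finite height $h$, then $M$ rejects.* The test $\beta(n)$ is true for $n\le h$, and $\gamma(h)$ is true. Put $m_0=\lfloor h/\kappa\rfloor$, which is positive. Then $T$ contains the interval $[m_0,h]$, and no $Z_s$ meets that interval.

We claim that each configuration $(s,m)$ of the run has $m\in Z_s$ and $m<m_0$. This holds initially, since $1\in Z_{s_0}$. If it holds for $(s,m)$, then (M1) shows that the next configuration has $m'\in Z_{s'}$. Since $m'\le\kappa m\le h$, we get $m'<m_0$. The run is therefore bounded and does not accept, so it rejects.

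*If $w$ has infinite height, then $M$ does not accept.* By (M1), it suffices to show that $w$ has successors of every finite height. Suppose it does not.

Consider $w$ and its successors of infinite height. For each of these worlds, the finite heights of its successors form an initial segment of $\mathbb N$, which is nonempty by $N$. Choose such a world $v$ whose segment $\{0,\dots,h\}$ is shortest.

By transitivity and minimality, every successor $u$ of $v$ of infinite height has the same segment. So $[\![z]\!]_u\ge\eta_h\ge\nu_h$. Each such $u$, and $v$ itself, has a successor of infinite height, since otherwise its height would be $h+1$. Thus $\Diamond z$ has value at least $\nu_h$ at $v$ and at each such $u$. At a successor of $v$ of finite height $i$, the value of $z$ is $Y_i\le Y_h\le\xi_h$, so its meet with $\nu_h$ lies below $\ell$.

It follows that $\nu_h$ lies below both antecedents of $\mathsf{Min}$ at $v$. Hence $\nu_h\le\ell$, contradicting Lemma 3(b).

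We have shown that $A_M$ is valid on all transitive frames when $M$ accepts, and invalid on a finite chain when $M$ rejects. The accepting and the rejecting machines are effectively inseparable. Consequently no decidable set separates them, and every recursively enumerable separating set is $\Sigma^0_1$-complete [Rogers 1967]. Together with Theorem 2, this proves the first two statements.

On a finite transitive irreflexive frame all heights are finite. So $A_M$ is valid on all such frames exactly when $M$ does not reject. Section 1.3 supplies the matching upper bound. ∎

### 4.2 The frames of provability logic

Tests express only universal conditions on numbers. To go further, we need to say that a stored set is infinite. This is the purpose of the points $f_m$ and of the chain of points $o_j$.

**Theorem 7 (No axiomatization).** For every class of transitive converse well-founded frames that contains $\mathcal C_{\omega+1}$, validity on the class is $\Pi^1_1$-hard. In particular, no Hilbert system with a recursively enumerable set of theorems is sound and complete for it. Validity on $\mathcal C_{\omega+1}$ alone is $\Pi^1_1$-complete.

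*Proof.* It is $\Sigma^1_1$-complete to decide whether a computable tree of finite sequences of numbers has an infinite branch [Rogers 1967]. Given such a tree, let $M$ be a deterministic machine that reads the gaps between successive members of its oracle as a sequence, and accepts if this sequence leaves the tree. The tree has a branch exactly when $M$ fails to accept with some infinite oracle.

Let $\beta$ consist of the test $\beta_0$ above, formed for this $M$, together with

$$n\in\mathit{Pow}\leftrightarrow\big(n=1\vee(n\in\mathit{Mult}_2\wedge\lfloor n/2\rfloor\in\mathit{Pow})\big),$$

$$n\in F\leftrightarrow(n\in\mathit{Pow}\wedge n\in O).$$

The first line defines the powers of $2$. By (M1) and (M2), the tree has a branch exactly when $\beta$ can be made true for all $n$ with $F$ infinite.

Take a new parameter $E$ and a new atom $d$. Let $\delta=(E\wedge\nu)\supset\ell$, and let $F^\circ$ be the translation of $n\in F$. Put

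$$D=\mathsf{Lad}\wedge\beta^\circ\wedge{\sim}{\sim}\delta\wedge(\delta\supset d)\wedge(c\supset d),$$

$$B_M=\text{(L1)}\supset\Box D\supset{\sim}\Box(F^\circ\supset d)\supset c.$$

Write $\delta_n$ for $(E\wedge\nu_n)\to\ell$.

*A branch gives a countermodel.* Store a solution with $F$ infinite in the standard model on $\mathcal C_\omega$, and give the parameters the same values at the world $\omega$. Let $E=\ell\cup\{f_m:m\ge0\}$, and give $d$ the value $\delta_n\cup c$ at $n$.

By Lemma 5, $\delta_n\to c=E\langle n\rangle=c$, so $D$ holds at every finite world. Also $o_j\in\delta_n$ exactly when $j>n$. Given $j$, choose $n\ge j$ in $F$. Then $F^\circ$ holds at $n$, while $o_j\notin[\![d]\!]_n$. So the value of $\Box(F^\circ\supset d)$ at $\omega$ contains no $o_j$. All antecedents of $B_M$ therefore hold at $\omega$, and $c$ does not.

*A countermodel gives a branch.* Take a complete model on a transitive converse well-founded frame in which the antecedents hold at $w$, and $c\ne1$. By Lemma 3, all successors of $w$ have finite height. Let $I$ be the set of these heights, which is an initial segment of $\mathbb N$.

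We claim that whenever $g\not\le c$ and $n_0\in\mathbb N$, some $n\in I$ with $n>n_0$ satisfies $g\wedge F\langle n\rangle\not\le c$. Suppose not, and put

$$g'=g\wedge\bigwedge\{\delta_n:n\in I,\ n\le n_0\}.$$

At a successor of height at most $n_0$, the element $g'$ lies below $d$. At every other successor, its meet with $F^\circ$ lies below $c$, and hence below $d$. So $g'\le[\![\Box(F^\circ\supset d)]\!]_w\le c$.

The hypothesis ${\sim}{\sim}\delta$ gives $\delta_n\to c\le c$ for $n\in I$. We can therefore cancel the finitely many $\delta_n$ from $g'\le c$, one at a time. This leaves $g\le c$, a contradiction, and proves the claim.

Starting with $g=1$, the claim yields $n_1<n_2<\cdots$ in $I$ such that no finite meet of the $F\langle n_i\rangle$ lies below $c$. In particular, $I=\mathbb N$. Extend these elements to a filter maximal among those omitting $c$. Lemma 4 now gives a solution of $\beta$ for all $n$ in which $F$ contains every $n_i$.

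The upper bound for $\mathcal C_{\omega+1}$ is in Section 1.3. ∎

## 5. Rules on converse well-founded frames

The Löb rule needs no transitivity, so it is natural to ask which other rules hold on every converse well-founded frame.

Without transitivity, the heights of a world's successors can form an arbitrary set. We use these sets to label worlds with configurations. The labels then belong to the frame itself, and do not depend on the filter chosen in Lemma 4. This lets us turn an infinite computation into an actual infinite path.

**Theorem 8 (Rules).** The set of rules that hold on every converse well-founded frame is $\Pi^1_2$-complete.

*Proof.* The upper bound is in Section 1.3.

Every $\Sigma^1_2$ statement can be put effectively into the following form: for some oracle $\mathcal O$, a tree uniformly computable from $\mathcal O$ has no infinite branch [Rogers 1967]. Given such a statement, build a nondeterministic machine $M$ as follows. It starts in $s_0$ with the code of a node in one counter and the other counters zero, the root having code $0$. It guesses a child and checks that the child is in the tree. If so, it stops in a state $s_1$, holding the child's code in the same format.

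Write $m\leadsto m'$ if $(s_0,m)$ can reach $(s_1,m')$. The given statement is equivalent to:

> $(\dagger)$ For some oracle, there is no infinite sequence $1\leadsto m_1\leadsto m_2\leadsto\cdots$.

Let $\beta(n)$ be

$$\mathsf{run}_M(n)\wedge(n\in S\to n\in Z_{s_0})\wedge(n\in Z_{s_1}\to n\in S').$$

Call a world a *numeral* if $N$ is true there, and a *control world* otherwise. Our rule has the following premises:

- **(R1)** $N\supset(\Box N\wedge\mathsf{Lad}\wedge\beta^\circ)$.
- **(R2)** $r\supset\Box r$ and $\Diamond r\supset r$, for $r\in\{p,q,\ell,c,O\}$.
- **(R3)** $r\supset\Box(N\supset r)$ and $\Diamond(N\wedge r)\supset r$, for every parameter $r$.
- **(R4)** $\neg N\supset\Diamond(N\wedge\Diamond x_1)\supset\Diamond(N\wedge\Diamond y_1)$.
- **(R5)** $\neg N\supset\big((S\equiv\Diamond(N\wedge\nu))\wedge(S'\equiv\Diamond(\neg N\wedge S))\big)$.

Its conclusion is

$$\neg N\supset\Diamond(\Diamond\top\wedge\Box\Box\bot)\supset c.$$

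We show that the rule fails on some converse well-founded frame exactly when $(\dagger)$ is true.

*From $(\dagger)$ to a countermodel.* Fix an oracle witnessing $(\dagger)$, and a prime $\rho$ not dividing $\kappa$. For every $m$ reachable from $1$ by zero or more $\leadsto$ steps, take a world $w_m$ and a private copy of $\mathcal C_\omega$. The successors of $w_m$ are:

- the worlds $w_{m'}$ with $m\leadsto m'$;
- the members of $\Lambda_m=\{m\rho^i:i\ge0\}$ in its private chain.

This frame is converse well-founded. Its control worlds are exactly the $w_m$.

Use the standard model on each chain. Store $O$ and the sets $\mathit{Mult}_a$ as in (M2), with the same values at all worlds. At $w_m$ and throughout its chain, store in $Z_s$ the numbers $m'\rho^i$ such that $(s_0,m)$ can reach $(s,m')$ in zero or more steps. At the same worlds, put

$$S=\bigvee_{n\in\Lambda_m}\nu_n,\qquad S'=\bigvee_{m\leadsto m'}\ \bigvee_{n\in\Lambda_{m'}}\nu_n.$$

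By Lemma 5(a), these values represent the sets $\Lambda_m$ and $\bigcup_{m\leadsto m'}\Lambda_{m'}$. The machine ignores factors of $\rho$, so (M2) makes $\beta(n)$ true for every $n$. Lemma 5 now gives (R1).

Premises (R2), (R3) and (R5) hold by construction. Premise (R4) holds because $\Lambda_m$ is infinite and $X_n\le Y_{n'}$ whenever $n<n'$. Finally, $w_1$ has a successor of height $1$, so the conclusion has value $c\ne1$ there.

*From a countermodel to $(\dagger)$.* Take a complete model on a converse well-founded frame in which the premises hold everywhere and the conclusion fails at $w_0$. Then $w_0$ is a control world with a successor of height $1$, and $c\ne1$.

Restrict the model to $w_0$ and the worlds reachable from it. By (R2), the values of $p,q,\ell,c,O$ are constant. Fix a filter $U$ maximal among those omitting $c$. It determines a single oracle,

$$\mathcal O=\{a:O\langle2^a\rangle\in U\}.$$

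By (R1), successors of numerals are numerals. Lemma 3 therefore applies to every numeral and shows that its height is finite. For a control world $w$, let $\Lambda(w)$ be the set of heights of its numeral successors. These heights are positive, and $1\in\Lambda(w_0)$.

We claim that if $m\in\Lambda(w)$, all prime factors of $m$ divide $\kappa$, and $m\leadsto m'$, then $m'\in\Lambda(w')$ for some control successor $w'$ of $w$.

First, $\Lambda(w)$ is infinite. If it had a greatest member $n$, then (R4) would give $X_n\le Y_n$. This means $\xi_n=1$, contrary to Lemma 3(b).

Numerals of every finite height can therefore be reached from $w$ through numerals. By (R3) and (L1), their parameters all have the same values as at $w$. By Lemma 4, the sets read from these values satisfy $\beta(n)$ for every $n$.

By (R5), we have $S\ge\nu_m$ at $w$. Lemma 3(b) then gives

$$S\langle m\rangle=(\nu_m\to\ell)\to c=1.$$

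The test puts $m$ in $Z_{s_0}$, property (M1) puts $m'$ in $Z_{s_1}$, and the test then gives $S'\langle m'\rangle\in U$.

On the other hand, (R5) says that $S'$ is the join of the $\nu_n$ for which $n\in\Lambda(w')$ for some control successor $w'$. If $m'$ were not among these numbers, (1) would give $S'\wedge\nu_{m'}\le\ell$. Then $S'\langle m'\rangle=c\notin U$. This contradiction proves the claim.

By the claim, an infinite $\leadsto$ sequence from $1$ would produce an infinite path of control worlds from $w_0$. There is no such path, so $\mathcal O$ witnesses $(\dagger)$. ∎

Thus even a calculus with an $\omega$-rule cannot generate exactly these rules, as long as its derivability relation is $\Pi^1_1$.

We can also say how tall the countermodels must be. The *rank* of a converse well-founded frame is the least ordinal into which its worlds can be mapped so that values strictly decrease along $\prec$. Let $\delta^1_2$ be the supremum of the order types of the $\Delta^1_2$ well-orderings of $\mathbb N$.

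**Corollary 9 (Ranks).** For each rule that fails on some converse well-founded frame, take the least rank of such a frame. Each of these ordinals is below $\delta^1_2$, and their supremum is $\delta^1_2$.

*Proof.* The codes of countable converse well-founded countermodels to such a rule form a nonempty $\Pi^1_1$ set. By the Novikov–Kondô–Addison basis theorem, every nonempty $\Pi^1_1$ set of reals has a $\Delta^1_2$ member [Moschovakis 2009]. For this member, the Kleene–Brouwer ordering of the finite paths is a $\Delta^1_2$ well-ordering that bounds the rank.

Suppose all the least ranks were bounded by some $\alpha<\delta^1_2$. Failure of a rule would then be equivalent to the existence of a countable countermodel with a decreasing map into $\alpha$. This condition is $\Sigma^1_1$ in a $\Delta^1_2$ code for $\alpha$, and hence $\Delta^1_2$. That contradicts Theorem 8. ∎

## 6. Conclusion

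Over all frames, and over all transitive frames, reflection on the accessibility relation adds only classical reasoning about atom-free propositions. This is enough to give worlds definite finite heights, and intuitionistic truth values can record those heights. As a result, **DML** supports Löb's reasoning on converse well-founded frames, but neither its rules nor its theorems in the transitive case can be effectively listed.

### 6.1 Related work

The closest logics are those in Simpson's style. Decision procedures for **IK4** have been given by Piazza [2026] and by Girlando et al. [2026]. Theorems 2 and 6 show that adding the atom-free theorems of **K4** destroys decidability. Das et al. [2024] introduced an intuitionistic Gödel–Löb logic in this style, and Aguilera and Pacheco [2025] gave it a cyclic proof system. Theorem 7 rules out any such finitary system for **DML** on transitive converse well-founded frames.

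Our models are many-valued Kripke models with a two-valued accessibility relation, in the tradition of Fitting [1991] and Bou et al. [2011]. The homogeneous models of Barroso-Nascimento [2025] are the case where the values are upward closed sets. That paper records Simpson's observation that such models validate $\neg\Box\bot\supset\Diamond\top$, which **IK** does not prove. Theorem 2 is analogous to the functional representation of monadic Heyting algebras by Bezhanishvili and Harding [2002].

Vidal [2022] proved undecidability and non-axiomatizability results for global consequence with Łukasiewicz and product truth values. Gabelaia et al. [2005] proved strong undecidability results for products of transitive classical modal logics. The former reductions use a non-idempotent conjunction, and the latter use Boolean negation in two modal dimensions. Neither resource is available in **DML**.

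Several of our tools are borrowed. The points $a_i,b_i$ form a familiar relative of the Rieger–Nishimura ladder. Using such ladders to name machine configurations goes back to Shehtman [1978]; see also Chagrov and Zakharyaschev [1997]. In that work, substitution into an axiom moves along the ladder. Here the accessibility relation does so, and $\Diamond$ supplies the disjunctions. The passage from a local condition to $\Sigma^1_1$-hardness through recurrence follows Harel [1986], and the model in Lemma 1 is of the kind used by Okada [2002].

### 6.2 Future work

We have not determined the exact complexity of validity on all transitive converse well-founded frames. It is $\Pi^1_1$-hard and belongs to $\Pi^1_2$. The proof of Theorem 8 does not transfer, because transitivity forces the finite heights of a world's successors to form an initial segment. It would also be useful to find fragments, suited to logic programming, that exclude our opening definition and have a decidable set of rules.
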